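# How Many Retrainings Does Score-Based Data Selection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping the $k$ training points with the highest Shapley or leave-one-out scores can capture only an $O(1/k)$ fraction of the optimal value, even for a nearest-neighbor learner with monotone submodular accuracy. We determine what the entire class of score-based rules can achieve for this learner. On a large pool of $n$ points, the best approximation ratio attainable with $n^t$ non-adaptive retrainings is $1-\exp(-\Theta(t^2/k))$, for every $1\le t<k$. A constant ratio therefore costs $n^{\Theta(\sqrt k)}$ retrainings. The impossibility holds on monotone submodular instances, even when the rule receives all exact semivalues for free. The matching algorithm needs neither monotonicity nor submodularity. For budgets $n\le Q=o(n^2)$ the optimal ratio tends to exactly $1/k$, already in $\mathbb R^3$. Under curvature $\kappa$, improving on the ratio $1-\kappa$ by a constant again costs $n^{\Theta(\sqrt k)}$ retrainings.

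## 1 Introduction

A score-based valuation method retrains a model on a batch of subsets, turns the results into one number per training point, and keeps the top-ranked points. Data Shapley (Ghorbani & Zou, 2019) and leave-one-out (LOO) are the standard examples. Both can select poorly. Wang et al. (2024) show that, for unrestricted utilities, Shapley selection need not beat random selection. Bai & Zhi (2026) compute the loss of symmetric scores in a model with equal redundant groups.

Our starting point is Theorem 3.1 of Anonymous (2026). It gives 1-nearest-neighbor (1-NN) instances with monotone submodular value on which Shapley and LOO selection have ratio $O(1/k)$. Greedy selection obtains $1-1/e$ on such instances with $nk$ adaptive queries (Nemhauser et al., 1978). That paper leaves open whether the separation extends to all score-based rules. It also notes that known lower bounds for non-adaptive optimization (Balkanski & Singer, 2018a) use instances far removed from learning problems.

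We answer this question and find the full trade-off between queries and accuracy. A rule with somewhat fewer than $n^{t+1}$ queries has ratio at most about $5t^2/(2k)$, and in general it loses a fraction $\exp(-O(t^2/k))$ of the optimum (Theorem 3.1). Exact Shapley scores use exponentially many queries, so a query lower bound alone would not cover them. We therefore give the rule all exact semivalues at no charge. For subquadratic budgets, three dimensions suffice for the hard instance (Theorem 3.2).

We then show that retraining on all subsets of size at most $t$ matches this bound, up to the constant in the exponent, for every 1-NN valuation (Theorem 4.1). Hence submodularity changes the exponent of the query complexity by at most a constant factor (Corollary 4.2). The same threshold $t\approx\sqrt k$ governs the bounded-curvature setting (Theorem 5.1).

The closest lower bound is that of Balkanski, Rubinstein & Singer (2017). They show that polynomially many samples cannot beat ratio $n^{-1/5+\delta}$ for coverage functions, with $k$ about $n^{2/5}$. In terms of $k$, this is about $k^{-1/2}$. We borrow their architecture of one hidden good block together with masking elements. Our blocks are built differently, which gives the optimal order $1/k$ for polynomial budgets on large pools and the optimal dependence on the budget. The scale $t^2/k$ comes from approximate inclusion–exclusion (Linial & Nisan, 1990; Kahn et al., 1996), which concerns estimating one union from low-order intersections. We show that it also governs selection with queries of arbitrary size.

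## 2 Preliminaries and Problem Setup

**Nearest-neighbor valuations.** There are $n$ candidates $(x_i,y_i)$ with features in a metric space, and a random test example $z=(x,y)\sim\mathcal D$. Let $C_i(z)$ be the set of candidates closer to $x$ than $x_i$, with ties broken by index. Let $u_i(z)\in[0,1]$ be the reward for predicting from candidate $i$. A *1-NN valuation* is

$$v(T)=\mathbb E_z\sum_{i\in T}u_i(z)\,\mathbf 1\{T\cap C_i(z)=\emptyset\},\qquad T\subseteq[n].\tag{1}$$

The choice $u_i(z)=\mathbf 1\{y_i=y\}$ gives classification accuracy. In general $v$ is neither monotone nor submodular. We write $\mathrm{OPT}_k=\max_{|T|\le k}v(T)$ and $\Delta(i\mid U)=v(U\cup\{i\})-v(U)$.

A *coverage function* has the form $\sum_B w_B\mathbf 1\{T\cap B\ne\emptyset\}$ with $w_B\ge0$. Coverage functions are monotone and submodular.

**Score-based rules.** A rule in $\mathsf{Score}(Q,k)$ fixes at most $Q$ subsets, receives their exact values, and outputs a set $T^\Pi$ of size at most $k$. It may randomize, and its computation is unrestricted. This is the randomized class of Anonymous (2026, Proposition 2.3 and Corollary A.1), since any output set can be encoded by scores.

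**Free semivalues.** Let $\bar\Delta_j(i)$ be the average of $\Delta(i\mid U)$ over the $j$-subsets $U$ of $[n]\setminus\{i\}$. A semivalue is a fixed weighted average of $\bar\Delta_0(i),\dots,\bar\Delta_{n-1}(i)$. Shapley, Banzhaf and LOO scores are semivalues. A rule in $\mathsf{Score}^+(Q,k)$ receives all the numbers $\bar\Delta_j(i)$ together with its $Q$ answers, after it has fixed its queries.

Throughout, $k$ and $t$ are integers, and $\mathrm{Ch}_m$ is the Chebyshev polynomial defined by $\mathrm{Ch}_m(\cos\theta)=\cos m\theta$.

## 3 Under Submodularity, Every Score-Based Rule Has the Same Limit

Set $\beta(k,1)=1/k$, and for $t\ge2$ set

$$\beta(k,t)=\min\Big\{\frac{5t^2}{2k},\;1-e^{-400t^2/k}\Big\}.$$

**Theorem 3.1 (Limit of score-based selection).** *Let $1\le t<k$, $\varepsilon\in(0,1)$ and $L=\lceil5k/\varepsilon\rceil$. Suppose $n\ge L^5$ and $Q\le(n/L^5)^{t+1}$. Take as candidates the standard basis vectors of $\mathbb R^n$, with distinct labels. For every $\Pi\in\mathsf{Score}^+(Q,k)$ there is a test distribution whose 1-NN accuracy $v$ is a nonzero coverage function and satisfies*

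$$\mathbb E\,v(T^\Pi)\le(\beta(k,t)+\varepsilon)\,\mathrm{OPT}_k.$$

The candidates are fixed before the rule, so the rule may use their features and labels. Taking $t=1$, $Q=0$ and $\varepsilon=1/k$ recovers the $O(1/k)$ bound of Anonymous (2026) for Shapley and LOO.

*Proof sketch.* We form $L$ blocks of $k$ points, one of which is valuable. A quadrature formula lets us make all values on sets of size at most $t$ independent of which block this is. The valuable block owns $k$ units of test mass, while all other blocks together cover fewer than $5t^2/2$ units. For larger $t$ we use a product of signed measures instead. The blocks are then scattered among many masking points. With high probability, every query either contains too few block points to be informative or is saturated by masks. Padding makes every semivalue proportional to the singleton values, which reveal nothing about the valuable block. Appendices A and B give the full proof. □

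**Theorem 3.2 (Ratio $1/k$ in three dimensions).** *Let $k\ge2$, $\varepsilon\in(0,1)$, $L=\lceil5k/\varepsilon\rceil$, $n\ge L^6$ and $Q\le(n/L^6)^2$. For every $\Pi\in\mathsf{Score}^+(Q,k)$ there is a 1-NN classification instance in $\mathbb R^3$ whose accuracy $v$ is a nonzero coverage function and satisfies $\mathbb E\,v(T^\Pi)\le(1/k+\varepsilon)\mathrm{OPT}_k$.*

*Proof sketch.* Put the blocks on a line and the masks on a circle around it. A ball can touch the line and the circle at any prescribed pair of points. See Appendix C. □

In Theorem 3.2 the rule sees the data only through the oracle. By (1), $v(T)\le\sum_{i\in T}v(\{i\})$, so the best single point achieves $1/k$. Thus, for fixed $k$ and $n\le Q=o(n^2)$, the optimal ratio tends to exactly $1/k$. This range includes the budget $nk$ of greedy selection.

## 4 When Do Score-Based Rules Work? Small Subsets Attain the Limit

**Theorem 4.1 (A matching rule).** *Let $1\le t<k\le n$. There is a rule $\Pi\in\mathsf{Score}(n^t,k)$, querying only sets of size at most $t$, such that every 1-NN valuation satisfies*

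$$\mathbb E\,v(T^\Pi)\ge\max\Big\{\frac{t^2}{4t^2+16k},\;1-e^{-t^2/(500k)}\Big\}\,\mathrm{OPT}_k.$$

*For monotone valuations the rule can be deterministic.*

*Proof sketch.* Replace the indicator in (1) by a nonnegative polynomial in $|T\cap C_i(z)|$ of degree below $t$. The resulting surrogate dominates $v$ and is computable from the queries. It overcounts points that have a few closer competitors in $T$. Such points often become nearest neighbors when $T$ is randomly thinned, so the overcount is controlled by the values of subsets of $T$. See Appendix D. □

For fixed $k$ and $t$, the budget $n^t$ meets the condition of Theorem 3.1 once $n$ is large. The two theorems therefore give the optimal ratio $1-\exp(-\Theta(t^2/k))$. The next statement is uniform in all parameters.

**Corollary 4.2 (Query complexity).** *Let $k\ge3$, $2/k\le\alpha\le1-2^{-k}$, $\Lambda=\ln\frac1{1-\alpha}$ and $n\ge\lceil10k^2/(1-\alpha)\rceil^{10}$. The least budget $Q^\star$ with which a score-based rule guarantees ratio $\alpha$ on 1-NN valuations satisfies*

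$$n^{\sqrt{k\Lambda}/57}\le Q^\star\le n^{24\sqrt{k\Lambda}}.$$

*These bounds hold with or without a promise of monotone submodularity, and with or without free semivalues.*

**Remark 4.3 (Earlier results on small queries).** For general monotone submodular functions, values on sets of size at most $t$ cannot guarantee more than $t/k$ (Downie et al., 2022). Theorem 4.1 thus depends on the nearest-neighbor structure.

For the special case of coverage functions, a guarantee follows directly from Linial & Nisan (1990). Put $\lambda=\mathrm{Ch}_t(\frac{k+1}{k-1})\ge1+\frac{2t^2}{k-1}$. Their polynomial $q(x)=1-\mathrm{Ch}_t(\frac{k+1-2x}{k-1})/\lambda$ vanishes at $0$ and lies within $1/\lambda$ of $1$ on $[1,k]$. Maximizing $\sum_Bw_Bq(|B\cap T|)$ gives ratio $\frac{\lambda-1}{\lambda+1}\ge\frac{t^2}{t^2+k-1}$. So, for $t^2\ll k$, the constant $5/2$ in Theorem 3.1 cannot be lowered below $1$.

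## 5 Bounded Curvature Raises the Baseline but Keeps the Threshold

A monotone submodular $v$ with $v(\emptyset)=0$ has curvature at most $\kappa$ if $\Delta(i\mid[n]\setminus\{i\})\ge(1-\kappa)v(\{i\})$ for all $i$. Under this assumption, Anonymous (2026, Theorem 4.3) proves ratios $1-e^{-(1-\kappa)}$ for LOO and $1-e^{-(1-\kappa)^2}$ for Shapley.

**Theorem 5.1 (Selection under curvature).** *Let $\kappa\in[0,1]$.*

1. *Top-$k$ selection by Shapley or LOO scores has ratio at least $1-\kappa$ whenever the curvature is at most $\kappa$.*
2. *In the setting of Theorem 3.1, every $\Pi\in\mathsf{Score}^+(Q,k)$ has ratio at most $1-\kappa+6t/\sqrt k+\varepsilon$ on some 1-NN coverage instance of curvature at most $\kappa$.*

*Proof sketch.* Part 1 is a short consequence of the classical core property of the Shapley value (Shapley, 1971). For part 2 we shift the quadrature nodes so that singletons are worth little more than one unit, and then add a modular function. See Appendix E. □

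Balkanski & Singer (2018b) give a related curvature barrier for general submodular functions and polynomial budgets. Part 2 applies to 1-NN instances and identifies the budget at which the barrier falls. Together with Theorem 4.1, it shows that any fixed ratio in $(1-\kappa,1)$ costs $n^{\Theta(\sqrt k)}$ queries on large pools.

## 6 Discussion

On monotone submodular 1-NN instances, a constant ratio takes $nk$ adaptive retrainings but $n^{\Theta(\sqrt k)}$ non-adaptive ones. No choice of score removes this gap.

The results concern worst-case query complexity with an exact oracle, on pools much larger than $k$. The rule of Theorem 4.1 searches over all sets of size at most $k$ after its queries, so it is not a fast algorithm. Our hard instances use many labels; Remark A.6 gives a noise-free binary variant. The sharp constant in the exponent remains open, as does the trade-off in fixed dimension beyond quadratic budgets.

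## A From Indistinguishable Blocks to Hard Instances

### A.1 Three basic lemmas

**Lemma A.1 (Coverage as accuracy).** *Let $v(T)=\sum_{B\ne\emptyset}w_B\mathbf 1\{T\cap B\neq\emptyset\}$ be a coverage function with $D=\sum_iv(\{i\})>0$. Suppose that for each $B$ with $w_B>0$, some closed ball contains exactly the candidates in $B$. Then $v/D$ is a 1-NN accuracy with labels $y_i=i$. The ball condition always holds for $x_i=e_i\in\mathbb R^n$.*

*Proof.* For each such $B$ and each $i\in B$, put mass $w_B/D$ on the center of the ball, with label $i$. The total mass is $\sum_Bw_B|B|/D=1$. If $T$ meets $B$, the nearest neighbor of the center lies in $B$, so exactly one of these $|B|$ examples is classified correctly. Otherwise none is. Finally, $\|\mathbf 1_B-e_i\|^2$ equals $|B|-1$ for $i\in B$ and $|B|+1$ for $i\notin B$. □

**Lemma A.2 (Equal sizes make semivalues redundant).** *Suppose $v(T)=\Pr[W\cap T\ne\emptyset]$ for a random set $W$ of constant size $D$. Then $\sum_i v(\{i\})=D$ and $\bar\Delta_j(i)=v(\{i\})\binom{n-D}{j}/\binom{n-1}{j}$.*

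*Proof.* The first identity is $\mathbb E|W|=D$. For the second, $\Delta(i\mid U)=\Pr[i\in W,\ U\cap W=\emptyset]$. For each $W\ni i$, exactly $\binom{n-D}j$ of the $\binom{n-1}j$ choices of $U$ avoid $W$. □

**Lemma A.3 (Masking).** *Let $K,H_1,\dots,H_L\subseteq[n]$ be disjoint, with $|H_\ell|=h\ge1$. Let $v_1,\dots,v_L:2^{[n]}\to[0,1]$ have the same averages $\bar\Delta_j(i)$. Suppose they agree on $T$ whenever $|T\cap K|\le t$ or $T$ meets every $H_\ell$. Choose $g\in[L]$ and a permutation $\psi$ of $[n]$ uniformly and independently. On the valuation $T\mapsto v_g(\psi(T))$, every rule in $\mathsf{Score}^+(Q,k)$ has expected value at most*

$$\max_{|T|\le k}\frac1L\sum_{g=1}^Lv_g(T)+QL\Big(\frac{|K|}h\Big)^{t+1}.$$

*Proof.* Fix the rule's random choices. Call a query *bad* if its image under $\psi$ has more than $t$ points in $K$ and misses some $H_\ell$.

The image of a query of size $s>t$ consists of $s$ draws without replacement. Any $t+1$ specified draws all land in $K$ with probability at most $(|K|/n)^{t+1}$. Given this, the other draws all miss $H_\ell$ with probability at most $(1-h/n)^{s-t-1}$. So the query is bad with probability at most

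$$L\Big(\frac{|K|}h\Big)^{t+1}\cdot\binom s{t+1}\Big(\frac hn\Big)^{t+1}\Big(1-\frac hn\Big)^{s-t-1}\le L\Big(\frac{|K|}h\Big)^{t+1}.$$

Whether some query is bad depends only on $\psi$. If none is, the rule receives the same information for every $g$ and returns the same set. Averaging over $g$ gives the first term, and a union bound over queries gives the second. □

### A.2 The reduction

Let $N=kL$, and split $[N]$ into blocks $G_1,\dots,G_L$ of size $k$.

**Definition A.4.** A *$(t,\beta)$-decoy* consists of a number $a\in[\frac12,1]$ and probability laws $\mu_1,\dots,\mu_L$ of a random set $B\subseteq[N]$. Writing $f_g(T)=\mu_g(B\cap T\ne\emptyset)$, we require:

- (D1) $\mu_g(B\supseteq A)$ does not depend on $g$ when $|A|\le t$.
- (D2) $f_g(G_g)\ge a$ for every $g$.
- (D3) $\frac1L\sum_gf_g(T)\le a(\beta+k/L)$ when $|T|\le k$.

**Proposition A.5.** *Take $L,n,Q$ as in Theorem 3.1. A $(t,\beta)$-decoy yields a finite family of coverage functions on $[n]$ with the following properties.*

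1. *Each has $\mathrm{OPT}_k\ge a$, and all have the same sum of singleton values.*
2. *Each singleton value either equals some $f_g(\{i\})$ or is at most $1/L$.*
3. *Every rule in $\mathsf{Score}^+(Q,k)$ has expected value at most $a(\beta+\varepsilon)$ on some member.*

*Proof.* Give each $i\in[N]$ its own $L$ new points, called its *fillers*. Let $K$ consist of $[N]$ and all fillers. Since $k\le L/5$, we have $|K|=kL(L+1)\le L^3/2$. Outside $K$, choose disjoint sets $H_1,\dots,H_L$ of size $h=\lfloor(n-|K|)/L\rfloor\ge n/(2L)$.

For each $g$, form a random set $W$ in three steps.

1. Start with $B\sim\mu_g$.
2. For each $i\in[N]\setminus B$, add one filler of $i$, chosen uniformly and independently.
3. Add one whole set $H_\ell$, chosen uniformly and independently.

Then $|W|=N+h$ always. Put $v_g(T)=\Pr[W\cap T\ne\emptyset]$. The family consists of these functions under all permutations of $[n]$. On subsets of $[N]$ we have $v_g=f_g$, and every other point lies in $W$ with probability at most $1/L$. This proves properties 1 and 2.

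We check the hypotheses of Lemma A.3. If $T$ meets every $H_\ell$, then $v_g(T)=1$. If $|T\cap K|\le t$, let $A$ be the set of $i\in[N]$ such that $T$ contains $i$ or one of its fillers. Then $|A|\le t$, and $v_g(T)$ depends on $\mu_g$ only through the law of $B\cap A$. By (D1) and inclusion–exclusion, this law does not depend on $g$. In particular the singleton values agree, so the averages $\bar\Delta_j(i)$ agree by Lemma A.2.

Since $|K|/h\le L^4/n$, the error term in Lemma A.3 is at most $L^{-t}\le1/L$. For $|T|\le k$ we have $v_g(T)\le f_g(T\cap[N])+k/L$. The expected value on a random member is therefore at most

$$a\Big(\beta+\frac kL\Big)+\frac kL+\frac1L\le a\Big(\beta+\frac{5k}L\Big)\le a(\beta+\varepsilon),\tag{2}$$

where we used $a\ge\frac12$. Some member satisfies the same bound. □

By Lemma A.1, after division by one common constant, all members are 1-NN accuracies on the candidates $(e_i,i)$. Hence Theorem 3.1 follows once we construct a $(t,\beta(k,t))$-decoy.

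**Remark A.6 (Binary labels).** Give every candidate $e_i$ the label $1$, and keep one permanent training example at the origin with label $0$. Let the test point be $\mathbf 1_W$, with label $1$. Its squared distance to the origin is $|W|$, so the accuracy is exactly $\Pr[W\cap T\neq\emptyset]$. In this variant the labels are noise-free and $\mathrm{OPT}_k\ge1/2$.

## B Proof of Theorem 3.1

### B.1 The case $t=1$

Let $\mu_g$ be uniform on $k+1$ sets: the singletons of $G_g$ and the set $[N]\setminus G_g$. Every point lies in $B$ with probability $1/(k+1)$. Also $f_g(G_g)=k/(k+1)$ and $f_g(T)\le(1+|T\cap G_g|)/(k+1)$. This is a $(1,1/k)$-decoy with $a=k/(k+1)$.

### B.2 Decoys from quadrature

**Lemma B.1.** *Let finitely many nodes $s_\ell\in(0,1]$ and nonzero reals $c_\ell$ satisfy $\sum_\ell c_\ell s_\ell^j=\mathbf 1\{j=0\}$ for $0\le j<t$. Put*

$$w_\ell=\begin{cases}3c_\ell/(2s_\ell),&c_\ell>0,\\ 3|c_\ell|/s_\ell,&c_\ell<0,\end{cases}\qquad M=\sum_\ell w_\ell,\qquad c^-=\sum_{c_\ell<0}|c_\ell|.$$

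*If $M\le k$, there is a $(t,M/k)$-decoy in which every singleton has value $(1+3c^-)a/k$.*

*Proof.* We define a measure $\nu_g$ of total mass $k+M$. It has one unit of mass on each singleton of $G_g$. In addition, for each $\ell$, it has mass $w_\ell$ distributed as the following random set $B$.

- Each block other than $G_g$ is *active* independently with probability $2/3$.
- The block $G_g$ is active exactly when $c_\ell<0$.
- Each point of an active block joins $B$ independently with probability $s_\ell$.

Let $A$ have size $j$ with $1\le j\le t$, and suppose it meets $b$ blocks. Put $E=\sum_{c_\ell<0}|c_\ell|s_\ell^{j-1}$. The corresponding sum over $c_\ell>0$ is $E+\mathbf 1\{j=1\}$. If $A$ misses $G_g$, then

$$\nu_g(B\supseteq A)=(2/3)^b\Big(\tfrac32\big(E+\mathbf 1\{j=1\}\big)+3E\Big).$$

If $A$ meets $G_g$, only the negative coefficients and the singleton masses contribute, so

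$$\nu_g(B\supseteq A)=(2/3)^{b-1}\cdot3E+\mathbf 1\{j=1\}.$$

These expressions are equal, because $j=1$ forces $b=1$. For $j=1$ their value is $1+3c^-$.

Set $\mu_g=\nu_g/(k+M)$ and $a=k/(k+M)\ge\frac12$. We have proved (D1) and the singleton formula. The singleton masses give (D2). Finally, $f_g(T)\le(M+|T\cap G_g|)/(k+M)$, and averaging over $g$ gives (D3). □

Take $s_\ell=\sin^2(\ell\pi/(2t))$ and $c_\ell=(-1)^{\ell+1}$ for $1\le\ell\le2t-1$. These are the classical extremal nodes for Markov's inequality. For $j<t$, the function $\sin^{2j}(\theta/2)$ is a trigonometric polynomial of degree below $t$. Its alternating sum over $\theta=\ell\pi/t$, $0\le\ell<2t$, therefore vanishes. Separating the term $\ell=0$ gives the hypothesis of Lemma B.1.

The identity $\sum_{\ell=1}^{m-1}\csc^2(\ell\pi/m)=(m^2-1)/3$ shows that $\sum1/s_\ell$ equals $(t^2-1)/3$ over even $\ell$ and $t^2$ over odd $\ell$. Hence $M=\frac52t^2-1$. We obtain a $(t,5t^2/(2k))$-decoy whenever $5t^2/2\le k$.

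### B.3 Decoys for large $t$

The next lemma uses a variant of Špalek's (2008) dual polynomial for OR. The additional node $3$ keeps the mean size of the set bounded.

**Lemma B.2.** *For $m\ge2$ there is a signed measure $\tau_0$ on subsets of $[m^2]$ such that $|\tau_0|$ is a probability law, $\tau_0(\emptyset)>0$, and*

$$\tau_0(B\supseteq A)=0\ \text{ for }|A|\le m,\qquad|\tau_0|(B\cap A=\emptyset)\ge e^{-44|A|/m^2}\ \text{ for all }A.$$

*Proof.* Let $X=\{0,1,4,\dots,m^2\}\cup\{2,3\}$. For $x\in X$ let $\sigma(x)$ be proportional to $1/\prod_{y\in X\setminus\{x\}}(x-y)$, normalized by $\sigma(0)=1$. Set $\sigma=0$ outside $X$. By Lagrange interpolation, $\sum_x\sigma(x)P(x)=0$ whenever $\deg P\le m+1$. For $x\in X\setminus\{0\}$,

$$|\sigma(x)|=\prod_{y\in X\setminus\{0,x\}}\frac y{|x-y|}.$$

For $1\le j\le m$,

$$\prod_{\substack{1\le i\le m\\i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2.$$

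Thus $|\sigma(j^2)|\le12/|(j^2-2)(j^2-3)|$. This is $6$ for $j=1,2$ and at most $24/j^4$ for $j\ge3$. Since $\prod_{i\ge3}i^2/(i^2-4)=6$, we also have $|\sigma(2)|\le36$ and $|\sigma(3)|\le24$.

It follows that $Z=\sum_x|\sigma(x)|\le74$ and $\sum_{x>4}x|\sigma(x)|\le10$. Also $Z\ge2$, because $\sigma(0)=1$ and $\sum_x\sigma(x)=0$.

Define $\tau_0(B)=\sigma(|B|)\big/\big(Z\binom{m^2}{|B|}\big)$. Then $\tau_0(B\supseteq A)$ is a multiple of $\sum_x\sigma(x)\binom x{|A|}$, which vanishes for $|A|\le m$.

Under $|\tau_0|$, the set $B$ is empty with probability at least $1/74$, and its mean size is at most $4+10/2=9$. Put $\theta=|A|/m^2$. By symmetry and a union bound, $B$ misses $A$ with probability at least $\max\{1/74,\,1-9\theta\}$. For $\theta\le1/10$ we have $1-9\theta\ge e^{-44\theta}$. For $\theta\ge1/10$ we have $1/74\ge e^{-44\theta}$. □

**Lemma B.3.** *If $t<k<3t^2$, there is a $(t,\,1-e^{-400t^2/k})$-decoy.*

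*Proof.* We first find a signed measure $\tau$ on subsets of $[k]$ such that $|\tau|$ is a probability law, $\tau(\emptyset)>0$, and

$$\tau(B\supseteq A)=0\ \text{ for }|A|\le t,\qquad|\tau|(B\cap A=\emptyset)\ge e^{-400t^2|A|/k^2}\ \text{ for all }A.\tag{3}$$

If $k<4t$, take $\tau(B)=(-1)^{|B|}2^{-k}$. The first condition holds because $t<k$. The probability in the second is $2^{-|A|}$, which is large enough.

If $k\ge4t$, then $t\ge2$. Put $m=\min\{t,\lfloor k/(2t)\rfloor\}$ and $r=\lceil t/m\rceil$. Then $m\ge2$, $m\ge k/(3t)$, and $rm^2\le(t+m)m\le2tm\le k$. Let $\tau$ be the product of $r$ copies of $\tau_0$ on disjoint parts of $[k]$. Leftover points never belong to $B$. A set of size at most $t\le rm$ has at most $m$ points in some part, which gives the first condition in (3). The second follows from $44/m^2\le396t^2/k^2$.

Under $\mu_g$, draw the sets $B\cap G_j$ independently. Use the law $|\tau|-\tau$ for $j=g$ and the law $|\tau|$ for every other block. The measure $|\tau|-\tau$ is nonnegative, and it has mass $1$ by (3) with $A=\emptyset$.

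The first condition in (3) gives (D1). The law $|\tau|-\tau$ puts no mass on $\emptyset$, so (D2) holds with $a=1$. A set $T$ of size at most $k$ misses $G_g$ for all but at most $k$ values of $g$. Whenever it does, (3) gives $f_g(T)\le1-e^{-400t^2/k}$. This proves (D3). □

### B.4 Completion of the proof

Section B.1 handles $t=1$, so let $t\ge2$. Suppose $\beta(k,t)=5t^2/(2k)$. This number is then below $1$, and Section B.2 supplies the decoy. Otherwise $t^2>k/3$, since concavity gives $\frac52y\le1-e^{-400y}$ on $[0,\frac13]$. Lemma B.3 then supplies the decoy. Proposition A.5 and Lemma A.1 complete the proof. □

## C Proof of Theorem 3.2

**Geometry.** Use cylindrical coordinates $(\rho,\theta,\zeta)$. For $0\le j\le k$, let $P_j$ be the point of the axis at height $j$. For $\ell\in[L]$, put $\theta_\ell=2\pi\ell/L$ and $Y_\ell=(1,\theta_\ell,0)$. The inequality

$$\rho^2+(\zeta-j)^2\le(1+j^2)\,\rho\cos(\theta-\theta_\ell)$$

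defines a closed Euclidean ball $O_{j\ell}$. Among the points just defined, it contains exactly $P_j$ and $Y_\ell$.

For $j\ge1$, choose $F_{j\ell}$ on the boundary of $O_{j\ell}$, close to $P_j$, with $\theta=\theta_\ell$ and $\rho>0$. The inequality shows that $F_{j\ell}\notin O_{j\ell'}$ for $\ell'\ne\ell$. The balls $O_{j'\ell'}$ with $j'\ne j$ are closed and omit $P_j$. They therefore omit $F_{j\ell}$ if it is close enough to $P_j$.

**Instances.** Keep the blocks $G_1,\dots,G_L$ of $[N]$. In instance $g$, place the points of $G_g$ at $P_1,\dots,P_k$, one at each location. Place the rest of $[N]$ at $P_0$.

The remaining placements do not depend on $g$. Put $N-k-1$ fillers at each $F_{j\ell}$, and let $K$ consist of $[N]$ and the fillers. Then $|K|\le N^2\le L^4/25$. Put a set $H_\ell$ of $h=\lfloor(n-|K|)/L\rfloor\ge n/(2L)$ points at each $Y_\ell$. Put any leftover points outside all the balls.

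Let $W$ be the set of candidates in a uniformly random ball, and let $v_g(T)=\Pr[W\cap T\ne\emptyset]$. Every ball holds $N-k+h$ candidates. By Lemma A.1, $v_g/(N-k+h)$ is a 1-NN accuracy in $\mathbb R^3$, and so is each of its permutations.

**Indistinguishability.** If $T$ meets every $H_\ell$, then $v_g(T)=1$. If $T$ misses $[N]$, its locations do not depend on $g$. If $T\cap K$ is a single point of $[N]$ and $T$ meets $d$ of the sets $H_\ell$, then $v_g(T)=1-(1-\frac dL)\frac k{k+1}$ for every $g$. With Lemma A.2, these cases verify the hypotheses of Lemma A.3 for $t=1$. The error term is at most $QL(L^5/n)^2\le1/L$.

Finally, $v_g(G_g)=k/(k+1)$, and for $|T|\le k$,

$$v_g(T)\le\frac{1+|T\cap G_g|}{k+1}+\frac kL.$$

Calculation (2), with $a=k/(k+1)$ and $\beta=1/k$, completes the proof. □

## D Full Proofs for Section 4

### D.1 A computable surrogate

For $i\in T$ write $X_i=|T\cap C_i(z)|$. For a polynomial $q$, define

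$$\hat v_q(T)=\mathbb E_z\sum_{i\in T}u_i(z)\,q(X_i).$$

**Lemma D.1.** *If $\deg q<t$, then $\hat v_q$ is determined by the values of $v$ on nonempty sets of size at most $t$.*

*Proof.* For nonempty $A$, put $I(A)=\mathbb E_z\sum_{i\in A}u_i(z)\mathbf 1\{A\setminus\{i\}\subseteq C_i(z)\}$. Counting subsets gives

$$\sum_{A\subseteq T,\ |A|=j+1}I(A)=\mathbb E_z\sum_{i\in T}u_i(z)\binom{X_i}j.\tag{4}$$

Since $\sum_j(-1)^j\binom xj=\mathbf 1\{x=0\}$ for integers $x\ge0$, we get $v(T)=\sum_{\emptyset\ne A\subseteq T}(-1)^{|A|-1}I(A)$. Möbius inversion recovers $I(A)$ from the values of $v$ on subsets of $A$. Now expand $q$ in the basis $\binom xj$, $0\le j<t$, and apply (4). □

There are at most $n^t$ such sets. Our rule queries them all and finds a maximizer $\widehat T$ of $\hat v_q$ among sets of size at most $k$. We always choose $q\ge0$ with $q(0)=1$. Then $\hat v_q\ge v$, so

$$\hat v_q(\widehat T)\ge\mathrm{OPT}_k.\tag{5}$$

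**Thinning.** For $b>0$, draw $p\in[0,1]$ with density $b(1-p)^{b-1}$. Let $T^{(b)}$ retain each point of $T$ independently with probability $p$. Given $p$ and $z$, a point $i\in T$ is the nearest neighbor in $T^{(b)}$ with probability $p(1-p)^{X_i}$. Integrating over $p$ gives

$$\mathbb E\,v(T^{(b)})=\mathbb E_z\sum_{i\in T}u_i(z)\,\frac b{(b+X_i)(b+X_i+1)}.\tag{6}$$

**The Fejér polynomial.** Let $\phi_m(x)=k\big(1-\mathrm{Ch}_m(1-2x/k)\big)/(2m^2x)$, a polynomial of degree $m-1$. At $x=k\sin^2\theta$ it equals $\sin^2(m\theta)/(m^2\sin^2\theta)$. Hence

$$\phi_m(0)=1,\qquad0\le\phi_m(x)\le\min\Big\{1,\frac k{m^2x}\Big\}\quad(0<x\le k).\tag{7}$$

### D.2 Proof of Theorem 4.1

**Step 1: the first guarantee.** Take $m=\lceil t/2\rceil$, $q=\phi_m^2$ and $b=k/m^2\le4k/t^2$. Then $\deg q=2m-2<t$. By (7), $\phi_m(x)\le2b/(b+x)$ on $[0,k]$, so

$$q(x)\le\frac{4b^2}{(b+x)^2}\le4(b+1)\,\frac b{(b+x)(b+x+1)}.$$

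Output $\widehat T^{(b)}$. By (5) and (6),

$$\mathbb E\,v(\widehat T^{(b)})\ge\frac{\mathrm{OPT}_k}{4(b+1)}\ge\frac{t^2}{4t^2+16k}\,\mathrm{OPT}_k.$$

If $v$ is monotone, output $\widehat T$ instead. When $t^2<100k$, this ratio is at least $t^2/(416k)\ge1-e^{-t^2/(500k)}$, which proves the theorem in that range.

**Step 2: high accuracy.** Suppose $t^2\ge100k$. Put $r=\lfloor t^2/(100k)\rfloor$, so that $t^2/(200k)\le r\le k$. Put $m=\lceil4\sqrt{k/r}\rceil\le5\sqrt{k/r}$. As in small-error approximations of OR (Kahn et al., 1996; Buhrman et al., 1999), we place exact zeros at the first few integers:

$$R(x)=\phi_m(x)^r\prod_{j=1}^{r-1}\Big(1-\frac xj\Big),\qquad q=R^2.$$

Then $q(0)=1$ and $\deg q=2rm-2\le10\sqrt{kr}-2<t$. The polynomial $R$ vanishes at $1,\dots,r-1$. For integers $r\le x\le k$, inequality (7) and $\binom{x-1}{r-1}\le\frac rx(ex/r)^r$ give

$$|R(x)|\le\Big(\frac r{16x}\Big)^r\binom{x-1}{r-1}\le\frac rx\Big(\frac e{16}\Big)^r.$$

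We have $(x+1)(x+2)\le6x^2$, $6r^2\le6^r$ and $6(e/16)^2<1/e$. Therefore

$$q(x)\le\frac{e^{-r}}{(x+1)(x+2)}\qquad(x=1,\dots,k).$$

Combining (5) with (6) for $b=1$ yields

$$\mathrm{OPT}_k\le v(\widehat T)+e^{-r}\,\mathbb E\,v(\widehat T^{(1)})\le v(\widehat T)+e^{-r}\mathrm{OPT}_k.$$

So $\widehat T$ has ratio at least $1-e^{-t^2/(200k)}$. For given $k$ and $t$, use whichever of the two rules has the larger guarantee. □

### D.3 Proof of Corollary 4.2

**Upper bound.** Let $t=\lceil\sqrt{500k\Lambda}\rceil$. Since $k\Lambda\ge k\alpha\ge2$, we have $t\le24\sqrt{k\Lambda}$. If $t<k$, Theorem 4.1 gives ratio $\alpha$ with $n^t$ queries. Otherwise, querying all nonempty sets of size at most $k$ finds the optimum with at most $n^k\le n^t$ queries.

**Lower bound.** Let $t=\max\{1,\lfloor\sqrt{k\Lambda/800}\rfloor\}$. Then $t<k$, because $\Lambda\le k$. If $t=1$, we have $\alpha-\beta(k,t)\ge1/k$. Otherwise $\beta(k,t)\le1-\sqrt{1-\alpha}$, so

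$$\alpha-\beta(k,t)\ge\sqrt{1-\alpha}\,\big(1-\sqrt{1-\alpha}\big)\ge\frac{(1-\alpha)\alpha}2\ge\frac{1-\alpha}k.$$

Apply Theorem 3.1 with $\varepsilon=(1-\alpha)/(2k)$. Then $\beta(k,t)+\varepsilon<\alpha$ and $n\ge L^{10}$. Hence

$$Q^\star>n^{(t+1)/2}\ge n^{\sqrt{k\Lambda}/57}.$$

The upper bound uses neither semivalues nor submodularity, and the lower bound allows both. □

## E Proof of Theorem 5.1

**Part 1.** Let $s$ be the vector of Shapley or LOO scores. Each $s_i$ is an average of marginals, so $s_i\ge(1-\kappa)v(\{i\})$.

Fix an ordering of $[n]$, and let $U_i$ be the set of predecessors of $i$. Submodularity gives

$$\sum_{i\in T}\Delta(i\mid U_i)\le\sum_{i\in T}\Delta(i\mid U_i\cap T)=v(T).$$

Averaging over orderings proves $\sum_{i\in T}s_i\le v(T)$ for Shapley scores. LOO scores are no larger, so they satisfy the same inequality. For the top-$k$ set $T$ and an optimal set $O$,

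$$v(T)\ge\sum_{i\in T}s_i\ge\sum_{i\in O}s_i\ge(1-\kappa)\sum_{i\in O}v(\{i\})\ge(1-\kappa)\mathrm{OPT}_k.$$

**Part 2.** Put $\eta=t/\sqrt k$. If $\eta>1/6$, the claimed bound exceeds $1$ and the instance $v(T)=|T|/n$ suffices. Otherwise let $\gamma=\eta/t^2\le1/6$, and take

$$s_\ell=\gamma+(1-\gamma)\sin^2\frac{\ell\pi}{2t},\qquad c_\ell=\prod_{j\ne\ell}\frac{s_j}{s_j-s_\ell}\qquad(0\le\ell\le t).$$

Lagrange interpolation gives $\sum_\ell c_\ell P(s_\ell)=P(0)$ whenever $\deg P\le t$. The sign of $c_\ell$ is $(-1)^\ell$. The polynomial $P(s)=\mathrm{Ch}_t\big(\frac{1+\gamma-2s}{1-\gamma}\big)$ equals $(-1)^\ell$ at $s_\ell$, so

$$1+2c^-=\sum_\ell|c_\ell|=P(0)=\cosh\big(2t\operatorname{artanh}\sqrt\gamma\big).$$

Now $t\operatorname{artanh}\sqrt\gamma\le t\sqrt\gamma/(1-\gamma)\le1.2\sqrt\eta<\frac12$, and $\sinh y\le1.05y$ on $[0,\frac12]$. Hence

$$c^-=\sinh^2\big(t\operatorname{artanh}\sqrt\gamma\big)\le2\eta,\qquad M\le\frac{\frac32(1+c^-)+3c^-}\gamma\le\frac3\gamma=3\eta k\le k.$$

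Lemma B.1 gives a $(t,3\eta)$-decoy. In the family from Proposition A.5, every singleton has value at most $(1+6\eta)a/k$, since $1/L\le a/k$. Replace each member $v$ by

$$v'(T)=\kappa\,v(T)+(1-\kappa)\sum_{i\in T}v(\{i\}).$$

This is a coverage function with the same singleton values as $v$ and with curvature at most $\kappa$. Since $v'\ge v$, its optimum is at least $a$.

Because $\bar\Delta_0(i)=v(\{i\})$, a rule in $\mathsf{Score}^+(Q,k)$ running on $v'$ can be simulated by a rule in the same class running on $v$. Proposition A.5 therefore provides a member on which

$$\mathbb E\,v'(T^\Pi)\le a\big[\kappa(3\eta+\varepsilon)+(1-\kappa)(1+6\eta)\big]\le a\,(1-\kappa+6\eta+\varepsilon).$$

Lemma A.1 realizes the functions $v'$, up to one common scale factor, as 1-NN accuracies on the candidates $(e_i,i)$. □
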